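# Optimal Consensus in Hilbert Space over Cut-Balanced Networks: Seven Forbidden Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal consensus protocol searches for a common point of closed convex sets, each known to one agent of a network. In finite dimensions, with bounded cut-balanced weights, its known convergence theory requires of the persistent links only that they form a connected graph. We show that in Hilbert space the shape of this graph is decisive. Let $G$ be a connected graph. The protocol converges weakly to a common point, for all closed convex sets with nonempty intersection and all bounded cut-balanced weights with persistent graph $G$, if and only if $G$ has none of seven explicit graphs as a minor. This condition holds for all networks of at most five agents and for all paths and stars. For every graph violating it, such as the ring of six agents, we construct sets in $\ell^2$ and symmetric 0–1 weights for which no agent converges weakly and consensus fails.

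*Key words:* multi-agent systems, distributed algorithm, convex feasibility, differential inequality, graph minor

## 1 Introduction

A basic task of distributed computation is to find a point satisfying several convex constraints, each known to one agent only. Systems of linear equations and the minimization of convex functions with a common minimizer have this form (Nedić et al., 2010; Shi et al., 2017; Fullmer and Morse, 2018). A standard continuous-time algorithm is the *optimal consensus* protocol of Shi et al. (2013),

$$\dot\xi_i=\sum_{j=1}^N a_{ij}(t)(\xi_j-\xi_i)+P_{\Omega_i}\xi_i-\xi_i,\qquad i=1,\dots,N. \tag{1}$$

Here $P_{\Omega_i}$ is the projection onto the closed convex set $\Omega_i$ of agent $i$, and $a_{ij}(t)\ge0$ are the interaction weights.

In $\mathbb R^d$ the protocol is well understood when interactions are reciprocal. Shi et al. (2013) treated bidirectional switching graphs. Proskurnikov and Cao (2017) observed that squared distances obey the Laplacian differential inequality $\dot x\le -L(t)x$, and proved that its bounded solutions converge for bounded cut-balanced weights. For a nonempty bounded intersection, they deduced that the agents agree and approach the intersection whenever the persistent links form a connected graph. The shape of that graph is irrelevant, and links may stay idle for arbitrarily long periods. Discrete-time counterparts are given by Proskurnikov et al. (2020).

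The inequality does not depend on the dimension. It is therefore natural to ask whether the protocol also works when the unknown is a function or a signal, that is, an element of a Hilbert space. Weak convergence is the appropriate goal, since even alternating projections onto two sets need not converge in norm (Hundal, 2004). For related discrete-time algorithms, weak convergence is known under uniform connectivity (Li and Feng, 2021).

Without uniformity, the closest results concern a single point projected onto the sets in an arbitrary order. Such iterations converge weakly for subspaces (Amemiya and Ando, 1965), although not always in norm (Kopecká and Müller, 2014). They also converge weakly for three convex sets (Dye and Reich, 1992); see Borodin and Kopecká (2022) for the general question. A network differs from this sequential scheme because an idle agent keeps its own state, which must be reconciled with the others later.

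In this paper we determine exactly which persistent graphs guarantee weak convergence of (1) for bounded cut-balanced weights. They are the connected graphs that exclude seven minors. Consequently five agents always succeed, six may fail, and one additional link can destroy the guarantee.

The proofs use two ideas from the theory of projections. Induction over subfamilies of the sets, and the comparison of weak limit points, come from Amemiya and Ando (1965) and Borodin and Kopecká (2022). Slow drift between almost touching sets along a weakly null curve is due to Hundal (2004); see also Bauschke and Tung (2026). The main new step is a reduction of the protocol, in both directions, to a combinatorial problem about groups of agents that merge and split.

Section 2 fixes the notation. Section 3 states the main results and Section 4 applies them to specific networks. The proofs occupy Section 5, and Section 6 contains concluding remarks.

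## 2 Preliminaries and notation

Let $V=\{1,\dots,N\}$ with $N\ge2$. The states $\xi_i$ belong to a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For $J\subseteq V$ put $\Omega_J=\bigcap_{i\in J}\Omega_i$. If $Q$ is closed and convex and $c\in Q$, then

$$\langle P_Q\xi-\xi,\xi-c\rangle\le-\operatorname{dist}(\xi,Q)^2,\qquad |c-P_Q\xi|^2\le|\xi-c|^2-\operatorname{dist}(\xi,Q)^2. \tag{2}$$

Graphs are simple and undirected. A set of nodes $J$ is *connected* if the induced subgraph $G[J]$ is connected. A *minor* of $G$ is obtained by deleting nodes and edges and contracting edges.

**Assumption 1.** The sets $\Omega_i$ are closed and convex, and $\Omega_V\neq\emptyset$. The weights $a_{ij}(t)\ge0$ are measurable, bounded and *cut-balanced* (Hendrickx and Tsitsiklis, 2013): for some $K\ge1$,

$$\sum_{i\in S,\,j\notin S}a_{ij}(t)\le K\sum_{i\in S,\,j\notin S}a_{ji}(t)\qquad\text{for all } S\subset V,\ t\ge0 .$$

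The *persistent graph* has an edge $ij$ whenever $\int_0^\infty(a_{ij}+a_{ji})\,dt=\infty$. Under cut balance, its connectedness is equivalent to the infinite strong connectivity used by Proskurnikov and Cao (2017). We need their dichotomy theorem in the following form, where $(L(t)x)_i=\sum_ja_{ij}(t)(x_i-x_j)$.

**Lemma 1** (Proskurnikov and Cao, 2017). *Let the weights satisfy Assumption 1 and have a connected persistent graph. If $x(t)\in[0,\infty)^N$ is an absolutely continuous solution of $\dot x\le-L(t)x$, then all $x_i(t)$ have the same finite limit, and $-Lx-\dot x$ is integrable on $[0,\infty)$.*

## 3 Weak Convergence and Forbidden Minors

The results of this section are proved in Section 5.

**Definition 1.** A connected graph $G$ on $V$ is *reliable* if, in every Hilbert space, for all sets and weights satisfying Assumption 1 with persistent graph $G$, and for every solution of (1), all $\xi_i(t)$ converge weakly to the same point of $\Omega_V$.

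We use the following seven graphs.

| Graph | Description | Nodes |
|---|---|---|
| $F_1$ | a triangle with a pendant edge at each node | 6 |
| $F_2$ | a 4-cycle with pendant edges at two adjacent nodes | 6 |
| $F_3$ | a 5-cycle with one pendant edge | 6 |
| $F_4$ | a 6-cycle | 6 |
| $F_5$ | three paths of length two issuing from a common node | 7 |
| $F_6$ | two 4-cycles with one common node | 7 |
| $F_7$ | a 4-cycle with paths of length two attached at two opposite nodes | 8 |

**Theorem 1.** *A connected graph $G$ is reliable if and only if none of $F_1,\dots,F_7$ is a minor of $G$.*

*If $G$ has such a minor, there are bounded closed convex sets $\Omega_i\ni0$ in $\ell^2$, symmetric piecewise constant weights $a_{ij}(t)\in\{0,1\}$ with dwell time at least $1$ and persistent graph $G$, and a solution of (1) such that no $\xi_i(t)$ converges weakly. Moreover, for every $i$ there is $j$ such that $\xi_i(t)-\xi_j(t)$ does not tend weakly to zero.*

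The list has a simple origin. By Lemma 1 the total dissipation is finite. Hence, late in the process, agents interact appreciably only when they are close, and an agent left alone stops. Agents can therefore travel only in connected groups of at least two. The next definition describes how such groups evolve.

**Definition 2.** A *grouping* of $G$ is a partition of its nodes into connected sets, called *groups*, each with at least two nodes. A *schedule* is an infinite sequence of groupings $\mathcal P_k$ such that, of any two consecutive ones, one refines the other (equality is allowed). A *thread* is a sequence $B_k\in\mathcal P_k$, $k\ge k_0$, with $B_k\cap B_{k+1}\ne\emptyset$. A *trap* is a set that is a group of infinitely many $\mathcal P_k$ and contains all terms of some thread.

Consecutive terms of a thread are nested. A thread contained in a trap $S$ equals $S$ whenever $S\in\mathcal P_k$.

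**Theorem 2.** *If a connected graph has none of $F_1,\dots,F_7$ as a minor, then each of its schedules has a trap. Otherwise it has a periodic schedule without traps.*

We will show that traps force convergence, whereas a periodic schedule without traps can be realized by a divergent solution. Such divergence requires asymmetric sets.

**Theorem 3.** *Let Assumption 1 hold, let the persistent graph be connected, and let all $\Omega_i$ be symmetric about one common point. Then all $\xi_i(t)$ converge weakly to the same point of $\Omega_V$.*

## 4 Examples and Applications

### 4.1 The critical number of agents

Each forbidden minor has at least six nodes, and a cycle with at least six nodes contracts to $F_4$.

**Corollary 1.** *Every connected graph with at most five nodes is reliable. For $N\ge6$, neither the ring nor the complete graph on $N$ nodes is reliable.*

### 4.2 Trees and networks with hubs

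A *caterpillar* is a tree whose non-leaf nodes lie on one path.

**Corollary 2.** *A tree is reliable if and only if it is a caterpillar. Every connected graph without three pairwise disjoint edges is reliable.*

*Proof.* Connected minors of a caterpillar are caterpillars, and no $F_m$ is one. Any other tree has a node with three non-leaf neighbours, so it contains $F_5$. Finally, each $F_m$ has three disjoint edges, and so does any graph having it as a minor. $\square$

Thus any number of clients attached to one or two servers form a reliable network, provided it is connected. A chain of six agents is reliable, but it ceases to be so when its ends are joined.

### 4.3 Linear equations

Let $\Omega_i=\{\xi:A_i\xi=b_i\}$, where the operators $A_i$ are bounded and the whole system is consistent. These sets are symmetric about any solution. By Theorem 3, the protocol converges weakly to a solution for all bounded cut-balanced weights with a connected persistent graph.

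## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 2

**Schedules without traps.** We first give a periodic schedule for each $F_m$. It suffices to check that no thread stays in an inclusion-maximal group. Juxtaposition denotes union.

Let $F_5$ have centre $o$ and two-node legs $A,B,C$. Repeat

$$oA|B|C,\quad oAB|C,\quad A|oB|C,\quad A|oBC,\quad A|B|oC,\quad oCA|B .$$

A thread inside $oAB$ equals $A$ at the fourth and fifth groupings. It then equals $oCA$, a contradiction. The other maximal groups are symmetric. Each of $F_1,\dots,F_4$ splits into three pairwise adjacent connected pairs $A,B,C$, and the same schedule works with $o$ erased.

Let $F_6$ have the cycles $(a,x,b,y)$ and $(a,x',b',y')$. Put $X=xb$, $Y=yb$, $X'=x'b'$, $Y'=y'b'$. Separate in turn the pairs

$$\{X\},\ \{X,X'\},\ \{X'\},\ \{X',Y\},\ \{Y\},\ \{Y,Y'\},\ \{Y'\},\ \{Y',X\},$$

with the remaining nodes forming one group. The maximal groups are the complements of the four pairs. When only $Y$ is separated, both groups meet $X$, so no thread stays in the complement of $X$. The other cases are symmetric.

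Let $F_7$ have the cycle $(a,x,b,y)$ and two-node tails $A$ at $a$ and $B$ at $b$. Use

$$A|axby|B,\quad A|ax|by|B,\quad Aax|byB,\quad A|ax|by|B,$$

followed by the same four groupings with $x$ and $y$ exchanged. No group of $Aay|bxB$ lies in $axby$, $Aax$ or $byB$. The two remaining maximal groups are symmetric.

If $F_m$ is a minor of a connected graph $G$, then $V$ can be partitioned into connected sets representing the nodes of $F_m$, with adjacent nodes represented by adjacent sets. Substituting these sets for the nodes gives the required schedule on $G$.

**Existence of traps.** Let $G$ have none of the minors, and suppose that some schedule has no trap. Then $\{V\}$ occurs only finitely often, and we discard an initial part containing all its occurrences. If $N\le5$, every remaining grouping has exactly two groups. The schedule is then constant and has a trap. So $N\ge6$.

Call $S\subset V$ a *side* if $S$ and $V\setminus S$ are both connected and both have at least two nodes. We need two facts.

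*(A) There are no three pairwise disjoint sides.* Suppose $S_1,S_2,S_3$ are such sides. If a component of the rest of the graph is adjacent to all three, we obtain the minor $F_5$. Otherwise, since each $V\setminus S_k$ is connected, any two of the sides are adjacent or are joined through a component not adjacent to the third. Absorbing these components gives three disjoint, pairwise adjacent connected sets with at least two nodes each. Contract each to an edge and keep one edge between each two. The result is one of $F_1,\dots,F_4$.

*(B) All cycles have length at most four, and no two consecutive nodes of a 4-cycle both have neighbours outside it.* As $N\ge6$, a longer cycle yields $F_3$ or $F_4$. For the second claim, distinct outside neighbours yield $F_2$, and a common one yields a 5-cycle.

Contract the groups of $\mathcal P_k$ to single nodes. Every non-cut node of the resulting graph corresponds to a side. A connected graph other than a path has at least three non-cut nodes, so by (A) we obtain a path. If one grouping refines another, its two end groups lie in different end groups of the other. The end groups thus form two threads $L_k,R_k$, with $L_k\cap R_k=\emptyset$. Discarding another initial part, we may assume that each value of either thread occurs infinitely often.

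Let $S$ be an inclusion-maximal value of $L_k$. Since $S$ is not a trap, there is $k$ with $L_k\subseteq S$ and $S':=L_{k+1}\not\subseteq S$. Then $L_k\subsetneq S'$, and $S\not\subseteq S'$ by maximality. Also $S\cup S'\ne V$, since otherwise $L_k$, $V\setminus S$ and $V\setminus S'$ would contradict (A).

Each of the connected sets $S$ and $V\setminus S$ therefore contains an edge between $S'$ and $V\setminus S'$. Join the ends of these two disjoint edges inside $S'$ and inside $V\setminus S'$. By (B) this gives a 4-cycle $Z=(a,x,b,y)$, which can be labelled so that

$$a,x\in S',\qquad b,y\notin S',\qquad x\text{ and }y\text{ have no neighbours outside }Z .$$

The set $S'$ is a union of at least two groups of $\mathcal P_k$. One of them avoids $a$. It also avoids $x$, whose only neighbour in $S'$ is $a$. Hence it lies in a component $U$ of $G-Z$ with at least two nodes. Since $S'$ is connected, $U$ is adjacent to $a$.

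No component of $G-Z$ with at least two nodes is adjacent to $b$. Indeed, one different from $U$ would give $F_7$. If $U$ itself were adjacent to $b$, a path from $a$ to $b$ through $U$ would form a cycle with $x$. By (B) this cycle is $(a,z,b,x)$ for some $z\in U$. But both $a$ and $z$ have neighbours outside it, contrary to (B).

It follows that $U$ is a component of $G-a$. The component $D$ of $G-a$ containing $x,b,y$ satisfies

$$D\setminus Z\ \text{spans no edge},\qquad R_{k+1}\subseteq V\setminus S'\subseteq D. \tag{3}$$

Both $D$ and $U$ are sides. By (A), all other components of $G-a$ are single nodes, so every group avoiding $a$ lies in $D$ or in $U$. Again by (A), $L_l$ and $R_l$ cannot both lie in $D$ or both lie in $U$. So for each $l$ exactly one of the statements

$$\text{“}R_l\subseteq D\text{ or }L_l\subseteq U\text{”},\qquad\text{“}L_l\subseteq D\text{ or }R_l\subseteq U\text{”}$$

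holds. Each is inherited by refinements, so the same one holds for all $l$. By (3) it is the first. Thus $L_l\not\subseteq D$ for all $l$.

Exchanging the two threads gives $Z_*,a_*,D_*,U_*$ with the analogous properties, and $L_l\subseteq D_*$ for some $l$. If $Z$ and $Z_*$ share at most one node, then $F_6$ is a minor of $G$. So they share at least two, which implies $Z_*\subseteq D\cup\{a\}$ and $Z\subseteq D_*\cup\{a_*\}$.

If $a=a_*$, then $D=D_*$, contradicting $L_l\not\subseteq D$. If $a\ne a_*$, then $a_*\in D$. The connected set $U_*$ avoids $Z$ and is adjacent to $a_*$, so $U_*\subseteq D\setminus Z$. This contradicts (3). $\square$

### 5.2 Weak limits of a solution

Fix a solution of (1) under Assumption 1, with connected persistent graph $G$. Place the origin in $\Omega_V$. For $c\in\Omega_i$ and $x_j=\frac12|\xi_j-c|^2$, inequality (2) gives

$$\dot x_i\le\sum_ja_{ij}(x_j-x_i)-\frac12\sum_ja_{ij}|\xi_j-\xi_i|^2-\operatorname{dist}(\xi_i,\Omega_i)^2. \tag{4}$$

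Take $c=0$ and apply Lemma 1. All norms $|\xi_i(t)|$ have the same finite limit, and

$$\int_0^\infty a_{ij}|\xi_i-\xi_j|^2dt<\infty,\qquad \operatorname{dist}(\xi_i(t),\Omega_i)\to0. \tag{5}$$

The last relation holds because the distance is square integrable and Lipschitz in $t$.

To avoid repeated extraction of subsequences, fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *moment* is a sequence of times $\mathbf t=(t_n)$ tending to infinity along $\mathcal U$. Moments are compared, and identified, on sets of indices belonging to $\mathcal U$. They are then linearly ordered. Let $u_i(\mathbf t)$ be the weak limit of $\xi_i(t_n)$ along $\mathcal U$. By (5), $u_i(\mathbf t)\in\Omega_i$.

A set $J\subseteq V$ is *isolated* on $[\mathbf s,\mathbf t]$ if

$$\lim_{\mathcal U}\int_{s_n}^{t_n}(a_{ij}+a_{ji})\,dt=0\qquad\text{for all } i\in J,\ j\notin J.$$

The set $V$ is always isolated. Isolation passes to subintervals and to differences of sets.

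**Lemma 2.** *Let $\mathbf s\le\mathbf t$.*

*(a) If $J$ is isolated on $[\mathbf s,\mathbf t]$ and $c\in\Omega_J$, then $\min_{i\in J}\langle u_i(\mathbf t),c\rangle\ge\min_{i\in J}\langle u_i(\mathbf s),c\rangle$.*

*(b) If $\{i\}$ is isolated on $[\mathbf s,\mathbf t]$, then $u_i(\mathbf t)=u_i(\mathbf s)$.*

*(c) Suppose $I$ is isolated on $[\mathbf s,\mathbf t]$ and $J\subset I$ is not. Then there is $\mathbf a\in[\mathbf s,\mathbf t]$ such that $J$ is isolated on $[\mathbf s,\mathbf a]$ and $u_i(\mathbf a)=u_j(\mathbf a)$ for some edge $ij$ between $J$ and $I\setminus J$. The same statement holds with $[\mathbf a,\mathbf t]$ in place of $[\mathbf s,\mathbf a]$.*

*(d) The set $u_i([\mathbf s,\mathbf t])$ is compact and connected in the weak topology.*

*Proof.* (a) By (4), the increase of $\max_{i\in J}x_i$ on $[s_n,t_n]$ is at most a constant times the integral of the weights between $J$ and its complement. Expand $|\xi_i-c|^2$ and use the common limit of the norms.

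(b) The same estimate with $c=P_{\Omega_i}\xi_i(s_n)$, together with (5), gives $\lim_{\mathcal U}|\xi_i(t_n)-\xi_i(s_n)|=0$.

(c) Put $\eta_n=1/n+\sum_{i,j}\int_{s_n}^\infty a_{ij}|\xi_i-\xi_j|^2dt$, so that $\lim_{\mathcal U}\eta_n=0$. Let $a_n$ be the first time in $[s_n,t_n]$ at which $|\xi_i-\xi_j|\le\eta_n^{1/4}$ for an edge between $J$ and $I\setminus J$. Put $a_n=t_n$ if there is none.

The weights of these edges have integrals at most $\eta_n^{1/2}$ over $[s_n,a_n]$. Weights of non-edges are integrable, and $I$ is isolated. Hence $J$ is isolated on $[\mathbf s,\mathbf a]$. Therefore $\mathbf a<\mathbf t$, and one fixed edge attains the threshold on a set of indices in $\mathcal U$. For the reversed statement, take the last such time.

(d) The solution stays in a closed ball of a separable closed subspace. With the weak topology this ball is a compact metrizable space. The set in question is the Hausdorff limit along $\mathcal U$ of the compact connected sets $\xi_i([s_n,t_n])$. $\square$

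### 5.3 Proof of Theorem 1, sufficiency part

Write $v\preceq v'$ if $v=v'$ or $|v|<|v'|$. This is a partial order.

**Lemma 3.** *Let $G$ have none of the minors $F_1,\dots,F_7$. If $I$ is isolated on $[\mathbf s,\mathbf t]$, then $u_i(\mathbf s)\preceq u_i(\mathbf t)$ for all $i\in I$.*

The lemma implies sufficiency. Any two weak cluster points of $\xi_i$ can be represented as $u_i(\mathbf s)$ and $u_i(\mathbf t)$ with $\mathbf s\le\mathbf t$, in either order. Taking $I=V$ shows that they coincide. So $\xi_i$ has a weak limit, which lies in $\Omega_i$. By (5), $\liminf|\xi_i-\xi_j|=0$ for each edge of $G$, so all these limits are equal.

*Proof of Lemma 3.* We use induction on $|I|$. The case $|I|=1$ is Lemma 2(b). Below, all agents belong to $I$.

**Step 1: an initial segment on which the claim holds.** Let $\mathcal T$ consist of those $\mathbf a\in[\mathbf s,\mathbf t]$ for which $[\mathbf s,\mathbf a]$ can be cut into finitely many consecutive closed intervals, on each of which some nonempty proper subset of $I$ is isolated. The complement of that subset in $I$ is isolated too. So, by induction, every $u_i$ is $\preceq$-nondecreasing on the initial segment $\mathcal T$.

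If $\mathbf t\in\mathcal T$, we are done. Otherwise Lemma 2(c) gives the following property.

> **(M)** For every $\mathbf a\in\mathcal T$ and $\emptyset\ne J\subsetneq I$ there is $\mathbf b\in\mathcal T$, $\mathbf b\ge\mathbf a$, such that $J$ is isolated on $[\mathbf a,\mathbf b]$ and $u_i(\mathbf b)=u_j(\mathbf b)$ for an edge $ij$ between $J$ and $I\setminus J$.

In particular $G[I]$ is connected. Moreover, $r_*=\sup_{\mathcal T}|u_i|$ is independent of $i$. Otherwise, apply (M) to the agents with the largest supremum, at a moment when their norms exceed all the other suprema.

**Step 2: one norm limit is enough.** Suppose that

$$|u_i(\mathbf a_k)-c|\to0\quad\text{for some }i,\ \text{some }\mathbf a_k\in\mathcal T,\ \text{and some }c\text{ with }|c|=r_*. \tag{6}$$

Take a maximal set $J$ of agents that tend to $c$ in norm along one common sequence $\mathbf a_k\in\mathcal T$. Then $c\in\Omega_J$.

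If $J\ne I$, let $\mathbf b_k$ be given by (M). For $j\in J$, Lemma 2(a) yields $\liminf_k\langle u_j(\mathbf b_k),c\rangle\ge|c|^2$, while $|u_j(\mathbf b_k)|\le|c|$. Hence $u_j(\mathbf b_k)\to c$. Along a subsequence the same agent outside $J$ meets a member of $J$, contradicting maximality.

So $J=I$, and Lemma 2(a) on $[\mathbf a_k,\mathbf t]$ gives $\langle u_i(\mathbf t),c\rangle\ge|c|^2$ for every $i$. This implies $c\preceq u_i(\mathbf t)$. Also $u_i(\mathbf s)\preceq c$, since either $|u_i(\mathbf s)|<r_*$, or $u_i$ is constant on $\mathcal T$ and hence equals $c$.

It remains to prove (6). This is immediate if some agent attains the norm $r_*$ on $\mathcal T$, so assume that none does.

**Step 3: the norm as a common clock.** The set $\Gamma_i=u_i(\mathcal T)$ is linearly ordered by the norm. For $\mathbf b\in\mathcal T$, the set $u_i([\mathbf s,\mathbf b])$ is weakly compact and connected. Its closed order rays are images of intervals of moments, so they are compact too. Its order topology therefore coincides with the weak topology, and its order is dense.

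For $|u_i(\mathbf s)|\le r<r_*$, let $q_i(r)$ be the last point of $\Gamma_i$ with norm at most $r$. It exists because balls are weakly closed. The map $q_i$ is monotone and onto a densely ordered set, so it is weakly continuous. We have $q_i(|q|)=q$ for $q\in\Gamma_i$, and $|q_i(r)|\to r_*$ as $r\to r_*$.

For $\max_i|u_i(\mathbf s)|\le r<r_*$, let $\mathcal P(r)$ be the partition of $I$ into the components formed by the edges $ij$ with $q_i(r)=q_j(r)$. By continuity, $\mathcal P(r')$ refines $\mathcal P(r)$ for all $r'$ near $r$.

We claim that $\mathcal P(r)$ has no singletons. By (M) with $J=\{i\}$ and Lemma 2(b), every point of $\Gamma_i$ lies in $\Gamma_j$ for some neighbour $j$. Let $\bar r<r_*$ be the largest number with $q_i(\bar r)=q_i(r)$. For $r'>\bar r$, the point $q=q_i(r')$ has norm in $(\bar r,r']$, and $q_i(|q|)=q_j(|q|)$ for a neighbour $j$. Letting $r'\downarrow\bar r$ gives a neighbour $j$ with $q_j(\bar r)=q_i(\bar r)$. This point has norm at most $r$, so $q_j(r)=q_i(r)$. Thus each $\mathcal P(r)$ is a grouping of $G[I]$.

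**Step 4: monotonicity inside a set of agents.** Suppose that, throughout an interval of values of $r$, the group of $i$ in $\mathcal P(r)$ lies in a set $S$. We show that for $c\in\Omega_S$,

$$h(r)=\langle q_i(r),c\rangle\quad\text{is nondecreasing on this interval.} \tag{7}$$

As $h$ is continuous, it suffices to prove, for all but countably many $r$, that $h(r')\ge h(r)$ when $r'>r$ is close to $r$. Indeed, a decrease of $h$ would produce uncountably many exceptions, namely the last crossings of the intermediate levels.

If $|q_i(r)|<r$, then $r$ belongs to a nondegenerate maximal interval on which $q_i$ is constant. Only the countably many right endpoints of such intervals can be exceptions.

Now let $q=q_i(r)=u_i(\mathbf a)$ have norm $r$. Among the agents located at $q$ at the moment $\mathbf a$, let $C$ be the connected component containing $i$. All its members satisfy $q_j(r)=q$, so $C\subseteq S$. We seek $\mathbf b\in\mathcal T$, $\mathbf b\ge\mathbf a$, with $C$ isolated on $[\mathbf a,\mathbf b]$ and $u_i(\mathbf b)\ne q$.

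If $C=I$, any sufficiently late $\mathbf b\in\mathcal T$ will do. Otherwise take $\mathbf b$ from (M) with $J=C$. If $u_i(\mathbf b)=q$, then either a member of $C$ has left $q$ or a new agent has arrived there. In that case replace $\mathbf a$ by $\mathbf b$, redefine $C$, and repeat. By monotonicity each agent arrives at $q$ and leaves it at most once, so the procedure stops.

Lemma 2(a), applied to $C$ on initial subintervals of $[\mathbf a,\mathbf b]$, now gives $h(r')\ge h(r)$ for $r\le r'\le|u_i(\mathbf b)|$. This proves (7).

**Step 5: use of the trap.** By compactness (Cousin's covering lemma), there is a nondecreasing sequence $r_k\to r_*$ such that, on each $[r_k,r_{k+1}]$, all $\mathcal P(r)$ refine the grouping at one fixed endpoint. So $\mathcal P(r_k)$ is a schedule on $G[I]$. This graph has no forbidden minor, and Theorem 2 provides a trap $S$ containing a thread $B_k$.

Let $z_k$ be the common value of $q_i(r_k)$ for $i\in B_k$. If $i\in B_k\cap B_{k+1}$, its group stays in $S$ on $[r_k,r_{k+1}]$. By (7), $\langle z_k,c\rangle$ is nondecreasing in $k$ for every $c\in\Omega_S$.

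For infinitely many $k$ we have $B_k=S$, and we may then take $c=z_k$. This gives

$$|z_l-z_k|^2\le|z_l|^2-|z_k|^2\qquad(l\ge k).$$

Since $|z_k|\to r_*$, the sequence $z_k$ converges in norm. Hence (6) holds for any $i\in S$. $\square$

### 5.4 Proof of Theorem 1, necessity part

We first construct paths that tend weakly to zero. We then traverse them repeatedly with summable losses. Finally we find convex sets that make the protocol follow this route.

Take a periodic schedule $\mathcal P_1,\mathcal P_2,\dots$ without traps. None of its groupings is $\{V\}$. Write each grouping twice, which creates no trap, and put $\mathcal P_0=\{V\}$. The *movers* of step $k\ge1$ are the groups of the finer of $\mathcal P_{k-1}$ and $\mathcal P_k$.

All vectors denoted below by $w_i$, $v_{m,\alpha}$, $f_{n,k}$ and $f'_\tau$ form one orthonormal system in $\ell^2$. They are orthogonal to a further copy of $\ell^2$, which contains the curve

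$$\theta(t)=e^{-t^2/2}\big(t^n/\sqrt{n!}\big)_{n\ge0},\qquad\langle\theta(t),\theta(s)\rangle=e^{-(t-s)^2/2}.$$

Note that $|\theta|=|\theta'|=1$ and that $\theta(t)\to0$ weakly as $t\to\infty$. Put $\chi_i(q)=\langle q,w_i\rangle$.

**Lemma 4.** *There are numbers $t_k\to\infty$ and points $p_i^k$, $k\ge0$, orthogonal to all $f_{n,k}$ and $f'_\tau$, such that $p_i^0=0$, the point $p_i^k$ depends only on the group of $i$ in $\mathcal P_k$, and:*

*(i) $|p_i^k|=\rho_k$ is independent of $i$, and $|p_i^k-\theta(t_k)|\to0$.*

*(ii) For $k\ge1$, $\chi_j(p_i^k)$ equals a positive number depending only on $k$ if $i$ and $j$ share a group of $\mathcal P_k$, and is zero otherwise.*

*(iii) Let $C\ni i$ be a mover of step $k$, and let $d=p_i^k-p_i^{k-1}$. Then $\langle d,p_i^{k'}\rangle\ge0$ for every $k'\ge0$ such that $C$ lies in a group of $\mathcal P_{k'}$. Also $\langle d,\theta(t_{k'})\rangle\ge0$ for every $k'\ge k$.*

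*Proof.* A *type* $\alpha$ is a pair consisting of an index $k\ge1$ modulo the period and a group $B_\alpha\in\mathcal P_k$. Each mover $C$ of a step $k\ge2$ defines an arc from the type containing $C$ at index $k-1$ to the type containing $C$ at index $k$.

Fix a type $\gamma$. The arcs with $C\subseteq B_\gamma$ form no directed cycle. Such a cycle would give a thread all of whose movers lie in $B_\gamma$. Since groupings are repeated, each term of that thread is itself one of these movers, so $B_\gamma$ would be a trap. Hence there is a real function $\varphi_\gamma$ on the types that increases by at least $1$ along each of these arcs.

For $m\ge1$ define

$$g_{m,\alpha}=\sum_{i\in B_\alpha}w_i+\pi_{m,\alpha}v_{m,\alpha}+\sum_{l<m}b_l\sum_\gamma\varphi_\gamma(\alpha)v_{l,\gamma}.$$

Here $\pi_{m,\alpha}\ge1$ are chosen so that $|g_{m,\alpha}|=M_m$ is independent of $\alpha$ and nondecreasing in $m$. The numbers $b_l>0$ are chosen recursively so that

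$$\langle g_{m,\alpha'}-g_{m,\alpha},\,g_{l,\gamma}\rangle\ge1 \tag{8}$$

whenever $l<m$ and $\alpha\to\alpha'$ is an arc with mover in $B_\gamma$. This is possible because the coordinate $v_{l,\gamma}$ contributes at least $b_l$, while the other contributions are bounded in terms of $b_1,\dots,b_{l-1}$, uniformly in $m$.

Next put $W(t)=\exp(-2e^{-t})\theta(t)$ for $t\ge0$. Then $|W|\le1$, $|W'|\le2$ and

$$\langle W'(t),W(s)\rangle=(2e^{-t}+s-t)\langle W(t),W(s)\rangle. \tag{9}$$

Let $J_m=[\log m,\log(m+1)]$. Since $2/(m+1)>\log(1+1/m)$, there are $\mu_m\in(0,1]$ such that, for $0\le t\le\log(m+1)$,

$$\langle W'(t),W(s)\rangle\ge\mu_m\quad(s\in J_m),\qquad\langle W(t),W(s)\rangle\ge\mu_m\quad(0\le s\le\log(m+1)).$$

Set $\varepsilon_0=1$. Successively divide $J_m$ into equal parts of length $h_m$, so short that $\varepsilon_m=2h_m/\varepsilon_{m-1}$ satisfies

$$\varepsilon_mM_m^2\le\frac{\mu_m\varepsilon_{m-1}}{16(m+2)^2}. \tag{10}$$

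Both $\varepsilon_m$ and $\varepsilon_mM_m$ are then at most $1$ and decrease to zero.

List the division points of $J_1,J_2,\dots$ as $t_1,t_2,\dots$, including both endpoints of each interval. Thus common endpoints are listed twice. If $t_k$ is listed with $J_m$, and $\alpha$ is the type of the group of $i$ at index $k$, put

$$p_i^k=\frac m{m+1}W(t_k)+\varepsilon_mg_{m,\alpha}.$$

Properties (i) and (ii) are immediate. The second assertion of (iii) follows from (9) and the positivity of $\langle\theta(t),\theta(s)\rangle$. The first is trivial for $k'=0$. So let

$$q=p_i^{k'}=\frac l{l+1}W(s)+\varepsilon_lg_{l,\gamma},\qquad s\in J_l,\quad C\subseteq B_\gamma .$$

Suppose first that $t_{k-1}$ and $t_k$ are both listed with $J_m$. If $l<m$, then (8) gives

$$\langle d,q\rangle\ge-2h_m+\varepsilon_m\varepsilon_l\ge0.$$

If $l\ge m$, then (10) gives

$$\langle d,q\rangle\ge\tfrac14h_m\mu_l-2\varepsilon_mM_m\varepsilon_lM_l\ge h_m\big(\tfrac14\mu_l-4M_l^2\varepsilon_l/\varepsilon_{l-1}\big)\ge0.$$

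Otherwise $t_k$ is the first point listed with $J_m$. Put $m'=\max(m-1,1)$ and $n=\max(m',l)$. Then $d$ is $W(\log m)/(m(m+1))$ plus a vector orthogonal to the curve, of norm at most $2\varepsilon_{m'}M_{m'}$. Hence

$$\langle d,q\rangle\ge\frac{\mu_n}{2(n+2)^2}-2\varepsilon_nM_n\ge0. \qquad\square$$

**The route.** By (iii) with $k'=k-1$, the norm is nondecreasing along the polygonal line $\Lambda_i=\bigcup_k[p_i^{k-1},p_i^k]$. By (i), $\rho_k\uparrow1$ and $p_i^k\to p_i^0=0$ weakly. So $\Lambda_i$ is weakly compact. Define the unit vectors

$$\Phi_n=\sum_{k\ge1}\beta_kf_{n,k},\qquad\beta_k=(\rho_k^2-\rho_{k-1}^2)^{1/2}.$$

The route consists of rounds $n=1,2,\dots$. Round $n$ starts with all agents at $\Phi_n$ and has three parts.

1. *Ascent.* For $k=1,\dots,k_n$, each mover $C\ni i$ of step $k$ travels along the following arc of the unit sphere:
$$p+(\rho_k^2-|p|^2)^{1/2}f_{n,k}+\sum_{l>k}\beta_lf_{n,l},\qquad p\in[p_i^{k-1},p_i^k].$$
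2. *Gathering.* Each group of $\mathcal P_{k_n}$ moves straight to $\theta_n:=\theta(t_{k_n})$.
3. *Return.* The single mover $V$ travels along $\theta_n\cos\phi+\Phi_{n+1}\sin\phi$, $0\le\phi\le\pi/2$.

Let $k_n$ increase so fast that the gathering displacements have length at most $2^{-n}$, and $\langle\theta_n,\theta_{n'}\rangle\le2^{-n}$ for $n'>n$.

All the arcs are rectifiable. Replace them by inscribed polygons, with the same number of sides for all movers of one step. Make the polygons so fine that the squares of all their side lengths in round $n$ sum to at most $2^{-n}$. Number the successive simultaneous displacements by $\tau=1,2,\dots$. Let $z_i^\tau$ be the resulting positions, with $z_i^0=\Phi_1$.

The set $\mathcal Z_i^\tau=\{z_i^{\tau'}:\tau'>\tau\}\cup\Lambda_i$ is weakly compact. Indeed, the return points and the $f$-components of the ascent points tend weakly to zero. By (ii), this set lies in the cone

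$$\mathcal K_i=\{q:\chi_i(q)\ge\chi_j(q)\text{ for all }j\}.$$

For $C\ni i$ put $\nu_i^C=\sum_{j\in C}(w_i-w_j)$. Then $\langle\nu_i^C,\cdot\rangle\ge0$ on $\mathcal K_i$.

We claim that there are summable numbers $\lambda_\tau\ge0$ with the following property. If $C\ni i$ is a mover of displacement $\tau$ and $\Delta=z_i^\tau-z_i^{\tau-1}$, then

$$\langle\Delta,q-z_i^\tau\rangle\ge-\lambda_\tau\qquad\text{for all }q\in\mathcal Z_i^\tau\text{ with }\langle\nu_i^C,q\rangle=0. \tag{11}$$

For a gathering, take $\lambda_\tau=2^{1-n}$. For an ascent or a return, the left side is nonnegative if $q$ is a later point of the same arc, because the arc is monotone in two orthogonal directions. For the other points we use $\langle\Delta,z_i^\tau\rangle=|\Delta|^2/2$ and estimate $\langle\Delta,q\rangle$.

If such a $q$ is an ascent point or lies on $\Lambda_i$, let $p\in\Lambda_i$ be its component orthogonal to the $f$-vectors. By (ii), the condition $\langle\nu_i^C,q\rangle=0$ makes $p$ a convex combination of vertices $p_i^{k'}$ for which $C$ lies in a group of $\mathcal P_{k'}$.

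* In an ascent, $\Delta=\kappa d-\kappa'f_{n,k}$ with $\kappa,\kappa'\ge0$ and $d$ as in (iii). The remaining points $q$ have no $f_{n,k}$-component, and (iii) gives $\langle d,q\rangle\ge0$. So the loss is at most $|\Delta|^2/2$.
* In a return, $C=V$, which forces $p=0$. Hence $q$ is zero or a return point. Here $\Delta=-\kappa\theta_n+\kappa'\Phi_{n+1}$ with $\kappa,\kappa'\ge0$, and the numbers $\kappa$ sum to $1$ over the round. For return points of later rounds, $\langle\Delta,q\rangle\ge-\kappa2^{-n}$. So the loss is at most $|\Delta|^2/2+\kappa2^{-n}$.

The losses in round $n$ total $O(2^{-n})$, which proves (11).

We now remove these losses. Put $\eta_0=0$, $\eta_\tau=(\lambda_\tau+2^{-\tau})^{1/2}$ and

$$x_i^\tau=z_i^\tau+\eta_\tau f'_\tau+2\sum_{l>\tau}\eta_lf'_l.$$

The added terms are the same for all agents and tend to zero in norm. They increase the left side of (11) by exactly $\eta_\tau^2$. Thus, on the weakly compact set $\mathcal X_i^\tau=\{x_i^{\tau'}:\tau'>\tau\}\cup\Lambda_i$, the function $\langle x_i^\tau-x_i^{\tau-1},q-x_i^\tau\rangle$ is positive wherever $\langle\nu_i^C,q\rangle=0$.

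On the compact subset where this function is nonpositive, $\langle\nu_i^C,q\rangle$ is bounded away from zero. Therefore, for all sufficiently small $\sigma>0$,

$$\langle\nu_i^C,q\rangle+\sigma\langle x_i^\tau-x_i^{\tau-1},q-x_i^\tau\rangle>0\qquad(q\in\mathcal X_i^\tau). \tag{12}$$

**The sets and the weights.** Let the movers of each displacement act one after another, and number these moves by $e=1,2,\dots$. In move $e$, a connected set $C_e$ of at least two agents goes from a point $y_e$ of the modified route to the next point $y_e^+=y_e+d_e$, where $d_e\ne0$.

On this segment, $\chi_i=\chi_j$ for $i,j\in C_e$. In its interior, $\chi_i>\chi_j$ for $i\in C_e$ and $j\notin C_e$. Both facts follow from (ii).

For numbers $0<\sigma_e\le1/(2|d_e|)$, to be chosen successively, put

$$\ell_{e,i}(q)=\langle\nu_i^{C_e},q\rangle+\sigma_e\langle d_e,q-y_e^+\rangle\qquad(i\in C_e),$$

$$\Omega_i^e=\{q\in\mathcal K_i:\ \ell_{l,i}(q)\ge0\text{ whenever }l\le e,\ i\in C_l\},\qquad\Omega_i=\bigcap_e\Omega_i^e.$$

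We require $\sigma_e$ to be small enough for (12). Then $\ell_{e,i}$ vanishes at $y_e^+$ and is positive at $0$ and at all later route points of agent $i$. In particular $0\in\Omega_i$. Since $|C_e|\ge2$, we also have

$$\ell_{e,i}(q+sw_i)\ge\ell_{e,i}(q)+s/2\qquad(s\ge0). \tag{13}$$

During move $e$, give weight $1$ to the edges of $G[C_e]$ and weight $0$ to all other pairs. Fix $\delta_e>0$ with $3\sum_e\delta_e<\varepsilon_1/4$. Distances between configurations are measured in $(\ell^2)^N$.

**Lemma 5.** *Fix $\sigma_1,\dots,\sigma_{e-1}$. For every sufficiently small $\sigma_e$, protocol (1) with these weights and the sets $\Omega_i^e$ has a solution on some interval $[0,T_e]$, $T_e\ge1$, that starts and ends within $\delta_e$ of the route configurations before and after move $e$, respectively.*

*Proof.* Agents outside $C_e$ are located in their sets $\Omega_i^e$, so they stay at rest. Drop the subscript $e$ from $C_e,y_e,d_e,\sigma_e$. For $i\in C$, first use the larger sets

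$$Q_i=\{q:\ \chi_i(q)\ge\chi_j(q)\text{ for }j\in C,\ \ \ell_{e,i}(q)\ge0\}.$$

Start all agents of $C$ at $y+\delta d$, where $\delta\in(0,1/2)$ is small and fixed. Their motion is the gradient flow of the convex function

$$\Psi=\frac12\sum_{i\in C}\operatorname{dist}(\xi_i,Q_i)^2+\frac12\sum_{ij\text{ edge of }G[C]}|\xi_i-\xi_j|^2.$$

This function vanishes when all agents are at $y^+$. By convexity, $\frac{d}{dt}\frac12\sum_{i\in C}|\xi_i-y^+|^2\le-\Psi$. Hence $\Psi$ decreases to zero.

By (13), initially $\Psi=O(\sigma^2)$. So the speeds, the distances to the sets $Q_i$, and the distances to the mean $\bar\xi$ of the agents of $C$ are all $O(\sigma)$, uniformly in time.

Each vector $P_{Q_i}\xi_i-\xi_i$ is a nonnegative combination of $\nu_i^C+\sigma d$ and the vectors $w_i-w_j$, $j\in C$. The latter are orthogonal to $d$. Therefore

$$\bar\xi(t)=y+s(t)d+\omega(t),\qquad\omega(t)\in\operatorname{span}\{w_i-w_j:i,j\in C\},$$

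where $s$ is nondecreasing and $s(0)=\delta$. As $\bar\xi$ is within $O(\sigma)$ of every $Q_i$, we have $\chi_i(\bar\xi)-\chi_j(\bar\xi)=O(\sigma)$ for $i,j\in C$. Thus $\omega=O(\sigma)$.

Since $\sum_{i\in C}\nu_i^C=0$,

$$\sum_{i\in C}\ell_{e,i}(\bar\xi)=|C|\,\sigma|d|^2(s-1).$$

The relation $\Psi\to0$ now gives $\lim s(t)\ge1$. So $s(T_e)=1-\delta$ at some finite time $T_e$. For small $\sigma$, the bound on the speeds gives $T_e\ge1$.

On $[0,T_e]$, the states and their projections stay within $O(\sigma)$ of the segment $\{y+sd:\delta\le s\le1-\delta\}$. On this segment, the finitely many additional inequalities defining $\Omega_i^e$ are strict. Hence, for small $\sigma$, the projections onto $Q_i$ lie in $\Omega_i^e$ and coincide with the projections onto $\Omega_i^e$. Choosing first $\delta$ and then $\sigma$ small gives the endpoint estimates. $\square$

It remains to account for the later constraints. The route is bounded, and $\mathcal K_i$ is invariant under adding $sw_i$ for $s\ge0$. So (13) shows that, for $q$ in a bounded subset of $\Omega_i^e$,

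$$q+sw_i\in\Omega_i\quad\text{for some }s=O\Big(\sup_{l>e}\sigma_l\Big).$$

By (2),

$$|P_{\Omega_i}\xi-P_{\Omega_i^e}\xi|^2\le\operatorname{dist}(\xi,\Omega_i)^2-\operatorname{dist}(\xi,\Omega_i^e)^2=O\Big(\sup_{l>e}\sigma_l\Big),$$

uniformly for bounded $\xi$. After choosing $\sigma_e$ and $T_e$, impose an upper bound on all later $\sigma_l$. Take it so small that the solution in Lemma 5 satisfies (1) for the final sets $\Omega_i$, up to an error of $L_1$-norm at most $\delta_e$. Each $\sigma_l$ is subject to only finitely many smallness conditions, so the recursion is possible.

Run move $e$ for time $T_e$. The dwell time is at least $1$. The mover $V$ occurs infinitely often, so the persistent graph is exactly $G$.

For symmetric weights, the right side of (1) is minus the gradient of a convex function. The distance between a solution and an approximate solution therefore grows by at most the integral of the error. The solution starting at $(x_i^0)$ is thus within $3\sum_e\delta_e<\varepsilon_1/4$ of the route after every move.

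At the start of each round, the route point of agent $i$ has $\chi_i=0$. After the first ascent step it has $\chi_i=\varepsilon_1$, whereas agents $j$ outside its group in $\mathcal P_1$ have $\chi_i=0$. Hence $\langle\xi_i(t),w_i\rangle$ has no limit, and $\langle\xi_i(t)-\xi_j(t),w_i\rangle\not\to0$.

Finally, the solution and its projections are bounded. Intersecting the sets with a large ball centred at $0$ leaves the solution unchanged. $\square$

### 5.5 Proof of Theorem 3

Place the origin at the centre of symmetry, which belongs to $\Omega_V$. We show by induction on $|I|$ that $u_i(\mathbf s)=u_i(\mathbf t)$ whenever $i\in I$ and $I$ is isolated on $[\mathbf s,\mathbf t]$. The case $|I|=1$ is Lemma 2(b). By induction, we may assume that no nonempty proper subset of $I$ is isolated on the whole interval.

Let $c=u_i(\mathbf s)$ and $J=\{j\in I:u_j(\mathbf s)=c\}$. If $J\ne I$, Lemma 2(c) produces a meeting between $J$ and $I\setminus J$. By induction no agent of $I$ moves before this meeting, a contradiction. So all agents of $I$ start at $c$. By the reversed form of Lemma 2(c), they all end at one point $c'$.

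The points $\pm c$ and $\pm c'$ lie in $\Omega_I$. Lemma 2(a) gives $\langle c'-c,c\rangle=\langle c'-c,c'\rangle=0$, so $c=c'$. Taking $I=V$, we conclude as in Section 5.3. $\square$

## 6 Conclusions

For bounded cut-balanced weights, we have found all persistent graphs on which optimal consensus converges weakly in every Hilbert space. The dichotomy of the Laplacian inequality bounds the dissipation on every connected graph. Whether this bound forces convergence is decided by the traps of the graph, and hence by seven forbidden minors.

The counterexamples impose no upper bound on the time between switchings, and the positive results give no convergence rate. The proof of sufficiency uses the fact that an isolated agent near its set stays almost at rest. Protocols with general gradient terms lack this property and may have a different list of minors. Their classification, and that of discrete-time algorithms, is not addressed here.
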